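\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SSIM}{\mathrm{SSIM}}
\newcommand{\CSIM}{\mathrm{CSIM}}
\newcommand{\RCSIM}{\mathrm{RCSIM}}
\newcommand{\QSIM}{\mathrm{QSIM}}

\begin{document}

\title{The Price of Convexity for Structural Similarity in Image Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex criteria such as the Convex SIMilarity (CSIM) index are used in place of the Structural SIMilarity (SSIM) index because they can be minimized globally. This paper asks how much SSIM the replacement must cost. We define the price of an index as the largest ratio, over all distributions of an image patch, between the expected distortion $1-\SSIM$ of the estimate that the index selects and that of the best estimate. The price of CSIM grows linearly with the dynamic range, whatever its parameters, and exceeds 49 for the standard SSIM constants. The prices of the absolute error and of the second-order approximation of SSIM exceed 2000. In contrast, taking the square root of each of the two terms of CSIM gives a convex index whose price is at most 3 for every patch size and dynamic range. A topological argument shows that no convex index has a smaller constant valid for all ranges. The guarantee applies to block-averaged SSIM under any observation model, including missing samples. For sliding windows, we show that no shift-invariant convex index has a guarantee that is uniform in the length and range of the signal.
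\end{abstract}

\section{Introduction}

Methods for inpainting and denoising are often designed with one criterion and judged with another. The judgment is commonly made with the Structural SIMilarity (SSIM) index \cite{Wang04}, which is not convex. The design usually relies on a convex loss.

There are several approaches to this mismatch. One class of methods optimizes SSIM directly. It includes the quasi-convex design of linear equalizers \cite{Chann08} and the bisection and splitting algorithms in \cite{Otero20}. The metric and quasi-convexity properties behind such methods are studied in \cite{Brunet12}. A second class replaces SSIM by a quadratic function. Variance-weighted squared errors are used in video coding \cite{Yeo13}, and the second-order expansion of SSIM is analyzed for high-rate coding in \cite{Reznik}. Javaheri, Zayyani and Marvasti \cite{JZM17} use the Convex SIMilarity (CSIM) index, which gives fixed weights to the squared mean and the variance of the error, for denoising and missing sample recovery. A third class uses unsquared norms. Experimental gains in SSIM are reported for the absolute error in \cite{Zhao17} and for Euclidean medians of patches in \cite{Chaud12}.

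The closest theoretical work is that of Marchetti and Santin \cite{MS22}. They bound $1-\SSIM$ by a multiple of the squared error, and prove a reverse bound under further assumptions, with constants that depend on the range of the images. They also suggest investigating whether the squared error is a reliable surrogate for SSIM. We know of no earlier result that compares the minimizer of a convex loss with the SSIM-optimal estimate up to an absolute constant, or that limits what all convex losses can achieve for SSIM.

In this paper, we determine the best such constant. We first find the order of the worst-case loss of CSIM and the squared error, which answers the question of \cite{MS22} negatively in the worst-case sense. We then show that a square-root version of CSIM always comes within a factor of 3 of the optimal SSIM distortion, and that 3 cannot be improved by any convex index. The main tool is a triangle inequality for the normalized metric of \cite{Brunet12} with an additional term that records a Euclidean angle.

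Several ideas come from other settings. Convex surrogates are ranked by multiplicative guarantees for classification in \cite{BenDavid12}. The optimality condition of the geometric median is used to prove robustness in \cite{Minsker15}. Ptolemy's inequality is a classical tool for normalized metrics \cite{Klamkin82,Brunet12}, and degree arguments are used for aggregation rules in \cite{Chich82}.

\section{Metrics for Image Quality Assessment}

Let $n\ge2$. For a patch $x\in\R^n$, let $\mu_x$ be its mean and put $\tilde x=(x-\mu_x\one)/\sqrt{n-1}$. Then $\sigma_x=\|\tilde x\|$ is the standard deviation and $\sigma_{z,x}=\langle\tilde z,\tilde x\rangle$ is the covariance. Unmarked norms are Euclidean. For constants $C_1,C_2>0$,
\begin{equation}
\SSIM(z,x)=\frac{2\mu_z\mu_x+C_1}{\mu_z^2+\mu_x^2+C_1}\cdot\frac{2\sigma_{z,x}+C_2}{\sigma_z^2+\sigma_x^2+C_2}.
\end{equation}
For pixel values in $[0,L]$, the standard constants are $C_1=(0.01L)^2$ and $C_2=(0.03L)^2$.

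The two factors have the same form. Define
\begin{equation}\label{eq:lift}
x^{(1)}=\big(\mu_x,\sqrt{C_1/2}\big),\qquad x^{(2)}=\big(\tilde x,\sqrt{C_2/2}\big),\qquad s(u,v)=\frac{2\langle u,v\rangle}{\|u\|^2+\|v\|^2}.
\end{equation}
Then $\SSIM(z,x)=s(z^{(1)},x^{(1)})\,s(z^{(2)},x^{(2)})$, and $1-s(u,v)=\|u-v\|^2/(\|u\|^2+\|v\|^2)$. Both factors lie in $[-1,1]$. The first is positive when both patches belong to $\Hc=\{x:\mu_x\ge0\}$.

\subsection{Convex indices}

\begin{definition}
A \emph{convex index} is a function $F:\R^n\times\R^n\to[0,\infty)$ such that $F(\cdot,x)$ is convex for every $x$, and $F(z,x)=0$ if and only if $z=x$.
\end{definition}

We assume no symmetry, and no regularity in the reference $x$. Examples are the Mean Absolute Error $\mathrm{MAE}(z,x)=\|z-x\|_1/n$, the index of \cite{JZM17},
\begin{equation}\label{eq:csim}
\CSIM(z,x)=k_1(\mu_z-\mu_x)^2+k_2\,\sigma_{z-x}^2,\qquad k_1,k_2>0,
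\end{equation}
and the second-order expansion of $1-\SSIM$ at $z=x$,
\begin{equation}
\QSIM(z,x)=\frac{(\mu_z-\mu_x)^2}{2\mu_x^2+C_1}+\frac{\sigma_{z-x}^2}{2\sigma_x^2+C_2}.
\end{equation}
The Mean Square Error (MSE) is the case $k_1=1$, $k_2=(n-1)/n$ of \eqref{eq:csim}.

\section{Statement of the Problem}

Let the original patch $X$ have distribution $P$. In a recovery problem, $P$ is the conditional distribution given the observed samples. The SSIM risk of an estimate $z$, and the optimal risk, are
\begin{equation}
R_P(z)=\E[1-\SSIM(z,X)],\qquad R_P^*=\inf_{z\in\Hc}R_P(z).
\end{equation}
A minimizer of $\E F(\cdot,X)$ over $\R^n$ is called an \emph{$F$-estimate}. It is the output of an unrestricted estimator trained with the loss $F$ on unlimited data. A finite convex function with a unique minimizer is coercive, so $F$-estimates exist when $P$ has finite support.

\begin{definition}
The \emph{price} $\Pi_L(F)$ is the least $K\in[0,\infty]$ such that $R_P(m)\le KR_P^*$ for every finitely supported $P$ on $[0,L]^n$ and every $F$-estimate $m$.
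\end{definition}

The problem is to find the convex index with the smallest price. The following theorem shows that the usual choices have no bound independent of the range.

\begin{theorem}\label{th:old}
Let $C_{\min}=\min\{C_1,C_2\}$. For all $n\ge2$ and $k_1,k_2>0$,
\begin{equation}\label{eq:csimprice}
\max\Big\{\frac{L}{2\sqrt{C_1}},\frac{L}{4\sqrt{C_2}}\Big\}-\frac12\le\Pi_L(\CSIM)\le12+\sqrt{20\,(1+L^2/C_{\min})}.
\end{equation}
Furthermore, $\Pi_L(\mathrm{MAE})\ge2L^2/C_2$ and $\Pi_L(\QSIM)\ge2L^2/(5C_1)$. Finally, $\Pi_L(\sqrt{\CSIM})\to\infty$ as $L\to\infty$ with the other parameters fixed.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:old}.
\end{IEEEproof}

The weights do not appear in \eqref{eq:csimprice} because the CSIM-estimate is always $\E X$. They matter only for restricted or penalized estimators, such as those in \cite{JZM17}.

\section{The Proposed Index}

We take the square roots of the two terms of \eqref{eq:csim} separately. For $k_1,k_2>0$, the Root CSIM index is
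\begin{equation}\label{eq:rcsim}
\RCSIM(z,x)=k_1|\mu_z-\mu_x|+k_2\,\sigma_{z-x}=\sum_{i=1}^2k_i\|z^{(i)}-x^{(i)}\|.
\end{equation}
This is a norm of the error, and it does not depend on $C_1$, $C_2$ or $L$. The last statement of Theorem \ref{th:old} shows that one square root of the whole sum would not suffice.

\subsection{The approximation guarantee}

The map $z\mapsto(\mu_z,\tilde z)$ is a linear bijection onto $\R\times\one^\perp$. Hence $m$ is an RCSIM-estimate exactly when $\mu_m$ is a median of $\mu_X$ and $\tilde m$ is a geometric median of $\tilde X$. Since the latter is computed iteratively, we allow a residual in the optimality condition.

\begin{definition}\label{def:stat}
A patch $m\in\Hc$ is \emph{$\epsilon$-stationary} if, for $i=1,2$, there is a random vector $g_i$ with
\[
\|g_i\|\le1,\qquad X^{(i)}-m^{(i)}=\|X^{(i)}-m^{(i)}\|\,g_i,\qquad\|\E g_i\|\le\epsilon .
\]
\end{definition}

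\begin{theorem}\label{th:up}
Let $n\ge2$ and $C_1,C_2>0$, and let $P$ be any distribution on $\Hc$ with finite mean. Every RCSIM-estimate $m$ satisfies
\begin{equation}
R_P(m)\le3R_P^*.
\end{equation}
In particular, $\Pi_L(\RCSIM)\le3$ for every $L$. More generally, if $m$ is $\epsilon$-stationary with $0\le\epsilon<1$, then $R_P(m)\le\frac{3+\epsilon}{1-\epsilon}R_P^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:up}.
\end{IEEEproof}

\begin{corollary}\label{cor:block}
Let a random image with pixels in $[0,L]$ be divided into disjoint blocks $X_1,\dots,X_B$, and let $Y$ be any observation of it, for example a noisy subset of its samples. Suppose that $\hat X(Y)$ minimizes $\sum_j\E[\RCSIM(\hat X_j,X_j)\mid Y]$. Then every estimator $Z(Y)$ with nonnegative block means satisfies
\[
\E\Big[1-\frac1B\sum_j\SSIM(\hat X_j,X_j)\Big]\le3\,\E\Big[1-\frac1B\sum_j\SSIM(Z_j,X_j)\Big].
\]
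\end{corollary}
\begin{IEEEproof}
The minimization separates over the blocks. Apply Theorem \ref{th:up} to the distribution of each $X_j$ given $Y$, and average over $j$ and $Y$.
\end{IEEEproof}

\subsection{The optimality of the constant}

An index could use the SSIM constants, adapt to the reference as QSIM does, or be learned from data. None of this lowers the constant.

\begin{theorem}\label{th:low}
Let $n\ge2$ and $C_{\max}=\max\{C_1,C_2\}$. Every convex index $F$ satisfies
\begin{equation}\label{eq:low}
\Pi_L(F)\ge3-60\,(nC_{\max}/L^2)^{1/7}.
\end{equation}
For the standard constants, every convex index satisfies $\Pi_L(F)>1.85$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:low}.
\end{IEEEproof}

Theorems \ref{th:up} and \ref{th:low} together give the price of convexity.

\begin{corollary}
For all $n\ge2$ and $C_1,C_2>0$, with $F$ ranging over the convex indices,
\[
\min_F\,\sup_{L>0}\Pi_L(F)=\lim_{L\to\infty}\inf_F\Pi_L(F)=3,
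\]
and the minimum is attained by RCSIM.
\end{corollary}

\subsection{Remarks}

The lower bounds in Theorem \ref{th:old} and in \eqref{eq:low} do not depend on how ties are broken. Their bad estimates $m$ lie in $[0,L]^n$. Such an $m$ is the only $F$-estimate for $(1-\theta)P+\theta\delta_m$, where $\delta_m$ is the point mass at $m$, and we may let $\theta\downarrow0$.

The RCSIM-estimate is not constrained to lie in $[0,L]^n$ or to reproduce the observed samples. The competing estimates have the same freedom.

Corollary \ref{cor:block} uses disjoint blocks. The situation is different when SSIM is averaged over all positions of a window.

\begin{proposition}\label{prop:slide}
Consider cyclic signals of length $N>n$, and define the risk and the price using the average of SSIM over all $N$ windows of $n$ consecutive samples. Let $F$ be a convex index on $\R^N$ that is unchanged when both arguments undergo the same cyclic shift. Then its price is at least $N/(4(n-1))-o(1)$ as $L\to\infty$, uniformly in $F$.
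\end{proposition}
\begin{IEEEproof}
Let $z_j=L/2+j\sqrt L$ for $0\le j<N$, and let $X$ be a uniformly random cyclic shift of this sawtooth. It lies in $[0,L]^N$ for large $L$. The function $\E F(\cdot,X)$ is convex and shift-invariant, so averaging the shifts of a minimizer gives a constant minimizer. The variance of every window of $X$ tends to infinity. Hence the risk of a constant signal tends to 1, uniformly in its value.

On the other hand, all but at most $2(n-1)$ windows avoid the jumps of both $z$ and $X$. In each such window the two signals differ by a constant of size at most $N\sqrt L$ and have means at least $L/2$, so their SSIM tends to 1. Each remaining window has distortion at most 2. Thus the risk of $z$ is at most $4(n-1)/N+o(1)$.
\end{IEEEproof}

\section{Numerical Comparison}

Table \ref{tab} evaluates the theorems at the standard constants. Its entries are proved worst-case bounds, valid for every $n\ge2$. We have not run experiments on natural images.

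\begin{table}[h]
\centering
\caption{Bounds on the price for $C_1=(0.01L)^2$ and $C_2=(0.03L)^2$}\label{tab}
\begin{tabular}{l|c|c}
Index & Lower bound & Upper bound\\\hline
MSE, and CSIM with any $k_1,k_2$ & 49.5 & 460\\
MAE & 2222 & --\\
QSIM & 4000 & --\\
RCSIM & 1.85 & \textbf{3}\\
Every convex index & 1.85 & --
\end{tabular}
\end{table}

As an example, let a missing block be black with probability $0.99$ and white otherwise. CSIM fills it with the level $0.01L$, whose expected SSIM is about $0.495$. RCSIM fills it with black, whose expected SSIM exceeds $0.99$. In general, whenever some estimator reaches an expected SSIM of $0.99$, the RCSIM-estimate reaches at least $0.97$.

\section{Conclusion}

A convex index can stand in for block SSIM at the cost of a factor of 3 in expected distortion, and this is the best constant that holds for all dynamic ranges. The optimal index keeps the separation of mean and structure on which CSIM is built, and removes the squares. Two questions remain open. At the standard constants, we have only located the best price between 1.85 and 3. For sliding windows, Proposition \ref{prop:slide} does not cover indices that lack shift invariance.

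\appendices

\section{Proof of the Prices of Existing Indices (Theorem \ref{th:old})}\label{app:old}

Fix $h\in\R^n$ with $\mu_h=0$, $\sigma_h=1$ and $\|h\|_\infty\le1$. To obtain it, take $\lfloor n/2\rfloor$ entries equal to $1$, as many equal to $-1$, and any remaining entry equal to $0$. Then divide by the standard deviation, which is at least 1.

\subsubsection{Lower bound for CSIM}
CSIM is a positive definite quadratic form of the error, so its estimate is $m=\E X$. Let $X=x_1$ with probability $p$ and $X=x_0$ otherwise, where
\[
(x_0,x_1,p)=\big(0,\ L\one,\ \sqrt{C_1}/L\big)\quad\text{or}\quad\big(\tfrac L2\one,\ \tfrac L2(\one+h),\ 2\sqrt{C_2}/L\big).
\]
We may assume $p<1$, since otherwise the corresponding bound is trivial. In both cases $\SSIM(m,x_0)=1/2$ and $\SSIM(x_0,x_1)>0$. Hence $R_P(m)\ge(1-p)/2$ and $R_P(x_0)\le p$, which gives the left side of \eqref{eq:csimprice}.

\subsubsection{Upper bound for CSIM}
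Write $d=1-s$ and $\Lambda=1+L^2/C_{\min}$. We use the result of \cite{Brunet12} that $\|u-v\|/\sqrt{\|u\|^2+\|v\|^2+C}$ is a metric for $C>0$. Thus $\sqrt d$ satisfies the triangle inequality on the vectors in \eqref{eq:lift}.

Fix $z\in\Hc$ and $i\in\{1,2\}$. Put $U=X^{(i)}$, $\bar U=\E U=m^{(i)}$, $v=z^{(i)}$, $r_i=\E d(v,U)$ and $\nu=\|v\|^2+\|\bar U\|^2\ge C_i$. Since $\|U\|^2\le L^2+C_i/2$ and $\|\bar U\|^2\ge C_i/2$, we have $\|v\|^2+\|U\|^2\le\nu+L^2\le\Lambda\nu$. Therefore
\[
\E\|U-\bar U\|^2\le\E\|U-v\|^2\le\Lambda\nu r_i .
\]
The Cauchy--Schwarz inequality now gives
\[
\|\bar U-v\|^2\le(\E\|U-v\|)^2\le r_i\,\E\big[\|v\|^2+\|U\|^2\big]\le r_i\nu(1+\Lambda r_i).
\]
Hence $d(\bar U,v)\le r_i+\Lambda r_i^2$, and the triangle inequality yields $\E d(\bar U,U)\le4r_i+2\Lambda r_i^2$.

For $S_1\in[0,1]$ and $S_2\in[-1,1]$,
\[
\max\{1-S_1,\ (1-S_2)/2\}\le1-S_1S_2\le(1-S_1)+(1-S_2).
\]
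With $r=R_P(z)$, it follows that $r_1\le r$, $r_2\le2r$ and $R_P(m)\le12r+10\Lambda r^2$. Since also $R_P(m)\le2$, we obtain $R_P(m)\le12r+\min\{10\Lambda r^2,2\}\le(12+\sqrt{20\Lambda})\,r$.

\subsubsection{MAE}
Let $X$ equal $L\one$ or $(L-2\tau)\one$ with equal probability, and put $z=(L-\tau)\one$. The patch $m=z+\tau h$ is a coordinatewise median. We have $R_P(m)\ge\tau^2/(\tau^2+C_2)$ and $R_P(z)\le\tau^2/(2(L-2\tau)^2)$. Let $\tau\downarrow0$.

\subsubsection{QSIM}
Let $X=0$ with probability $p=C_1/(2L^2+2C_1)$ and $X=L\one$ otherwise. Since $p/C_1=(1-p)/(2L^2+C_1)$, the estimate is $m=(L/2)\one$. Then $R_P(m)\ge L^2/(5L^2+4C_1)$ and $R_P(L\one)\le p$. The ratio is at least $2L^2/(5C_1)$.

\subsubsection{The single square root}
Let $L$ be large, $\tau=L^{2/3}$, $p=\sqrt{k_2C_2/k_1}/\tau$ and $z=(L-\tau)\one$. Give mass $p$ to $m=z+\sqrt{C_2}\,h$ and mass $(1-p)/2$ to each of $z\pm\tau\one$. In the Euclidean structure defined by CSIM, the unit vectors from $m$ to the other two atoms, weighted by their masses, have a sum of length
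\[
(1-p)\sqrt{k_2C_2/(k_1\tau^2+k_2C_2)}\le p .
\]
Hence $m$ is a $\sqrt{\CSIM}$-estimate. However, $R_P(m)\ge(1-p)/2$, while $R_P(z)\le p+\tau^2/(2(L-2\tau)^2)\to0$.

\section{Proof of the Guarantee (Theorem \ref{th:up})}\label{app:up}

An RCSIM-estimate $m$ lies in $\Hc$, because $\mu_m$ is a median of a nonnegative variable. Let $A_i$ be the event $X^{(i)}\ne m^{(i)}$, and on $A_i$ let $g_i$ be the unit vector along $X^{(i)}-m^{(i)}$. The optimality condition is $\|\E[g_i;A_i]\|\le1-P(A_i)$. Choosing a suitable constant value of $g_i$ outside $A_i$ shows that $m$ is $0$-stationary. It therefore suffices to prove the last statement of the theorem.

Put $\omega=(1-\epsilon)/2$ and $K=(2-\omega)/\omega=(3+\epsilon)/(1-\epsilon)$. For every fixed vector $e$ with $\|e\|\le1$, Definition \ref{def:stat} gives
\begin{equation}\label{eq:balance}
\E\,\frac{1-\langle e,g_i\rangle}{2}\ge\omega .
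\end{equation}
Fix $z\in\Hc$ and put $r=R_P(z)$. We show that $R_P(m)\le Kr$.

First apply Lemma \ref{lem:three}(i) to the triple $(m^{(2)},-m^{(2)},X^{(2)})$, for which $a^2=2$. It gives $-s(m^{(2)},X^{(2)})\le1-w$, where $w\in[0,1]$ and $\E w\ge\omega$ by \eqref{eq:balance}. The first factor of SSIM lies in $(0,1]$, so $-\SSIM(m,X)\le1-w$ as well. Hence
\[
R_P(m)\le2-\omega .
\]
This settles the case $r\ge\omega$, and we assume $r<\omega$ from now on.

Let $e_i$ be the unit vector along $z^{(i)}-m^{(i)}$, or zero if this difference vanishes. Put
\[
w_i=\frac{1-\langle e_i,g_i\rangle}2,\qquad\rho_i=s(m^{(i)},z^{(i)}),\qquad\rho=\rho_1\rho_2,\qquad\pi_i=1-w_i(1-\rho_i).
\]
If $\rho_2\le0$, Lemma \ref{lem:three}(i) gives $s(z^{(2)},X^{(2)})\le1-w_2$. Then $\SSIM(z,X)\le1-w_2$ and $r\ge\omega$, a contradiction. Thus $\rho>0$.

Since $\pi_1\ge\rho_1$,
\[
1-\pi_1\pi_2=w_1(1-\rho_1)+\pi_1w_2(1-\rho_2)\ge w_1(1-\rho_1)+w_2\,\rho_1(1-\rho_2).
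\]
By \eqref{eq:balance}, $\E[1-\pi_1\pi_2]\ge\omega(1-\rho)$, whatever the dependence between $w_1$ and $w_2$. Taking expectations in Lemma \ref{lem:prod}, we obtain
\begin{equation}\label{eq:main}
R_P(m)\le\frac{1-\rho}{1-\gamma}+\frac{r-\omega(1-\rho)}{\gamma},\qquad0<\gamma\le\min\{\rho,1/2\}.
\end{equation}
Let $\gamma_0=\omega/(1+\omega)\le1/3$, so that $1/(1-\gamma_0)=\omega/\gamma_0=1+\omega$. If $\rho\ge\gamma_0$, the choice $\gamma=\gamma_0$ in \eqref{eq:main} gives $R_P(m)\le r/\gamma_0$. If $\rho<\gamma_0$, the choice $\gamma=\rho$ gives
\[
R_P(m)\le1+\omega-\frac{\omega-r}{\rho}\le1+\omega-\frac{\omega-r}{\gamma_0}=\frac r{\gamma_0}.
\]
Finally, $1/\gamma_0=(1+\omega)/\omega\le K$ because $\omega\le1/2$.

\section{Proof of Optimality (Theorem \ref{th:low})}\label{app:low}

\setcounter{subsubsection}{0}
We force the index to return the contrast-reversed version of a likely patch. Put $\eta=(nC_{\max}/L^2)^{1/7}$. For \eqref{eq:low} we may assume $\eta<1/20$.

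\subsubsection{Choice of the patches}
With $h$ as in Appendix \ref{app:old}, let
\[
\mu=\eta L,\qquad\sigma=\eta^3L/\sqrt n,\qquad x_0=\mu\one+\sigma h,\qquad m=\mu\one-\sigma h .
\]
Both patches are interior points of $[0,L]^n$, and $C_{\max}=\eta\sigma^2$. Hence
\begin{equation}\label{eq:anti}
\SSIM(m,x_0)=-1+\frac{2C_2}{2\sigma^2+C_2}\le-1+\eta .
\end{equation}
Let $\mathcal B$ be the boundary of $[0,L]^n$. We claim that
\begin{equation}\label{eq:far}
|\SSIM(x,x_0)|\le5\eta,\qquad|\SSIM(x,m)|\le5\eta\qquad(x\in\mathcal B).
\end{equation}
If $\mu_x\le\eta\mu$, the first factor is at most $2\eta+C_1/\mu^2\le3\eta$. If $\mu_x\ge L/2$, it is at most $2\mu/\mu_x+C_1/\mu_x^2\le5\eta$. Otherwise, an entry of $x$ equal to $0$ or $L$ differs from $\mu_x$ by at least $\eta\mu$. Then $\sigma_x\ge\eta\mu/\sqrt n=\sigma/\eta$, and the second factor has modulus at most $2\sigma/\sigma_x+C_2/\sigma_x^2\le3\eta$. This proves \eqref{eq:far}.

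\subsubsection{Choice of the distribution}
For every $x\ne m$, choose a subgradient $G(x)$ of $F(\cdot,x)$ at $m$. By convexity,
\[
\langle G(x),m-x\rangle\ge F(m,x)-F(x,x)>0 .
\]
Thus, for $x\in\mathcal B$, the set
\[
U_x=\{\xi\in\mathcal B:\ \langle G(x),m-\xi\rangle>0,\ \SSIM(\xi,x)>1-\eta\}
\]
is relatively open and contains $x$. Take a finite subcover $U_{x_1},\dots,U_{x_k}$ of $\mathcal B$ and a subordinate continuous partition of unity $\varphi_1,\dots,\varphi_k$. The continuous field $V(\xi)=\sum_j\varphi_j(\xi)G(x_j)$ satisfies $\langle V(\xi),m-\xi\rangle>0$ on $\mathcal B$.

The segment from $V(\xi)$ to $m-\xi$ therefore avoids zero. So $V/\|V\|$ is homotopic to $\xi\mapsto(m-\xi)/\|m-\xi\|$, which is a homeomorphism from $\mathcal B$ onto the unit sphere. It follows that $V/\|V\|$ has degree $\pm1$ and is surjective. Since $G(x_0)\ne0$, there exist $\xi\in\mathcal B$ and $t\in(0,1)$ with $(1-t)G(x_0)+tV(\xi)=0$. Hence $m$ is an $F$-estimate for
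\[
P=(1-t)\delta_{x_0}+t\sum_{j=1}^k\varphi_j(\xi)\,\delta_{x_j}.
\]

\subsubsection{Comparison of the risks}
By \eqref{eq:anti} and \eqref{eq:far},
\[
R_P(m)\ge(1-t)(2-\eta)+t(1-5\eta)\ge(2-t)(1-5\eta).
\]
Moreover, $R_P(x_0)\le t+5\eta$ and $R_P(\xi)\le(1-t)(1+5\eta)+t\eta\le1-t+5\eta$. Thus
\[
R_P^*\le\tfrac13R_P(x_0)+\tfrac23R_P(\xi)\le\frac{2-t}3+5\eta\le\frac{(2-t)(1+15\eta)}3 .
\]
The ratio is at least $3(1-5\eta)/(1+15\eta)\ge3-60\eta$.

\subsubsection{The standard constants}
Let $P_t=(1-t)\delta_0+t\delta_{L\one}$ for $t\in[0,1]$. Using either atom as the estimate shows that $R_{P_t}^*\le\min\{t,1-t\}\le1/2$. The sets of $F$-estimates for $P_t$ are nonempty, convex and uniformly bounded, and their graph in $t$ is closed. Their union is therefore connected. It contains $0$ and $L\one$, so some $P_t$ has an $F$-estimate $m$ with $\mu_m=0.036L$. The first factors of SSIM between $m$ and the two atoms are $0.0001/0.001396$ and $0.0721/1.001396$, both below $0.073$. Hence $R_{P_t}(m)>0.927>1.85\,R_{P_t}^*$.

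\section{Lemmas and Proofs}

We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:three}
Let $(m,z,x)$ be a triple of nonzero vectors in a Euclidean space. Define $a,b,c\ge0$ by
\[
a^2=1-s(m,z),\qquad b^2=1-s(m,x),\qquad c^2=1-s(z,x).
\]
Let $e,g$ have norm at most one, with $z-m=\|z-m\|e$ and $x-m=\|x-m\|g$. Put $w=(1-\langle e,g\rangle)/2$. Then:
\begin{enumerate}
\item[(i)] $c^2\ge w\min\{a^2,1\}$;
\item[(ii)] if $a\le1$, then $c^2\ge wa^2+\min\{(b-a)_+^2,\ 1-a^2\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $r_z=\|z-m\|$, $r_x=\|x-m\|$ and $v_\pm=(r_x\pm r_z)/\sqrt{\|z\|^2+\|x\|^2}$. The law of cosines reads
\begin{equation}\label{eq:cos}
c^2=(1-w)v_-^2+wv_+^2 .
\end{equation}
Since $\sqrt{\|z\|^2+\|x\|^2}\le r_x+\sqrt{\|z\|^2+\|m\|^2}$ and $r_z=a\sqrt{\|z\|^2+\|m\|^2}$, we have $v_+\ge\min\{a,1\}$. By symmetry, $v_+\ge\min\{b,1\}$. The first bound proves (i), and also (ii) when $b\le a$.

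Now let $a\le1$ and $u=b-a>0$, and put $\tau=\min\{u^2,1-a^2\}$. Then $v_+^2\ge\min\{b^2,1\}\ge a^2+\tau$. If $|v_-|\ge u$, then (ii) follows from \eqref{eq:cos}. We may thus assume
\begin{equation}\label{eq:ass}
|v_-|<u,
\end{equation}
and we will prove that $c^2\ge u^2+wa^2$.

\emph{Step 1: two lower bounds for $c$.} Scale so that $\|m\|=1$, and write $\|z\|=\tan\phi$ and $\|x\|=\tan\psi$ with $\phi,\psi\in(0,\pi/2)$. Define $J>0$ by
\[
J^2=\sin^2\phi\cos^2\psi+\cos^2\phi\sin^2\psi=\tfrac12(1-\cos2\phi\cos2\psi).
\]
Then $r_z=a/\cos\phi$, $r_x=b/\cos\psi$ and $\sqrt{\|z\|^2+\|x\|^2}=J/(\cos\phi\cos\psi)$. Hence
\[
Jv_\pm=b\cos\phi\pm a\cos\psi .
\]
Ptolemy's inequality for the points $0,m,z,x$ gives $\|z-x\|\,\|m\|\ge\big|r_x\|z\|-r_z\|x\|\big|$, that is, $Jc\ge|b\sin\phi-a\sin\psi|$. Apply the identity $(bp-aq)^2=u(bp^2-aq^2)+ab(p-q)^2$ to \eqref{eq:cos} and to this inequality. Dropping a nonnegative term in the first case, we get
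\begin{align}
J^2c^2&\ge u(b\cos^2\phi-a\cos^2\psi)+wab(\cos\phi+\cos\psi)^2,\label{eq:E}\\
J^2c^2&\ge u(b\sin^2\phi-a\sin^2\psi)+ab(\sin\phi-\sin\psi)^2.\label{eq:P}
\end{align}

\emph{Step 2: the coefficient of $w$.} Put $\Sigma=(\cos\phi+\cos\psi)/J$ and $\Delta=|\cos\phi-\cos\psi|/J$. Since $J^2\le\cos^2\phi+\cos^2\psi$, we have $\Sigma\ge1$ and $\Sigma^2+\Delta^2\ge2$. We claim that $b\Sigma^2\ge2a$. Otherwise $1\le\Sigma^2<2a/b<2$, so $\Delta\ge\sqrt{2-\Sigma^2}\ge2-\Sigma^2$ and
\[
\frac u{a+b}<\frac{2-\Sigma^2}{2+\Sigma^2}\le\frac{\Delta}{2+\Sigma}.
\]
But $2Jv_-=(a+b)(\cos\phi-\cos\psi)+u(\cos\phi+\cos\psi)$. Thus $2|v_-|\ge(a+b)\Delta-u\Sigma>2u$, contrary to \eqref{eq:ass}.

\emph{Step 3: equal weights.} Adding \eqref{eq:E} and \eqref{eq:P} and using Step 2, we obtain
\[
2J^2(c^2-u^2-wa^2)\ge u^2\cos2\phi\cos2\psi+ab(\sin\phi-\sin\psi)^2 .
\]
The right side is nonnegative if $\cos2\phi\cos2\psi\ge0$. It is also nonnegative if $b\le2a$, because then $ab\ge2u^2$, and
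\[
\cos2\phi\cos2\psi+2(\sin\phi-\sin\psi)^2=(1-2\sin\phi\sin\psi)^2 .
\]

\emph{Step 4: the remaining case.} Let $b>2a$ and $\cos2\phi\cos2\psi<0$. If $\phi<\pi/4<\psi$, then $\cos^2\phi-J^2=\cos^2\psi\cos2\phi>0$. This gives $Jv_-\ge u\cos\phi>Ju$, contrary to \eqref{eq:ass}. Hence $\psi<\pi/4<\phi$.

Put $p=\cos\phi\sin\psi$, $q=\sin\phi\cos\psi$ and $\kappa=\sin\psi\cos\psi$, so that $p^2+q^2=J^2$. Add \eqref{eq:E} with weight $\sin^2\psi$ to \eqref{eq:P} with weight $\cos^2\psi$. Using $w\le1$, we find
\[
J^2c^2\ge u(bJ^2-2a\kappa^2)+wab\big[(p+\kappa)^2+(q-\kappa)^2\big].
\]
Here $J^2-2\kappa^2=(\sin^2\phi-\sin^2\psi)\cos2\psi>0$, and the bracket is at least $(p+q)^2/2\ge J^2/2$. Therefore $c^2\ge u^2+wab/2\ge u^2+wa^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:prod}
Let $m,z,x\in\Hc$ with $\rho=\SSIM(m,z)>0$. For $i=1,2$, let $a_i,b_i,c_i,w_i$ be the quantities of Lemma \ref{lem:three} for $(m^{(i)},z^{(i)},x^{(i)})$, and put $\pi_i=1-w_ia_i^2$. Then, for $0<\gamma\le\min\{\rho,1/2\}$,
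\begin{equation}\label{eq:prod}
1-\SSIM(m,x)\le\frac{1-\rho}{1-\gamma}+\frac T\gamma,\qquad T=\pi_1\pi_2-\SSIM(z,x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By continuity we may assume $\gamma<\rho$. Put $\rho_i=1-a_i^2$, $S_i=1-b_i^2$ and $u_i=(b_i-a_i)_+$. Then $\rho_1,\rho_2>0$, $\pi_i\ge\rho_i$ and $\SSIM(m,x)=S_1S_2$. Since $b_1\le1$, we have $u_1^2\le(1-a_1)^2\le\rho_1$. Lemma \ref{lem:three}(ii) therefore gives
\[
0<1-c_1^2\le\pi_1-u_1^2,\qquad1-c_2^2\le\pi_2-\min\{u_2^2,\rho_2\}.
\]
Both upper bounds are nonnegative, so
\begin{equation}\label{eq:T0}
T\ge\pi_1\pi_2-(\pi_1-u_1^2)\big(\pi_2-\min\{u_2^2,\rho_2\}\big).
\end{equation}

If $u_2^2\ge\rho_2$, then $T\ge\pi_1\rho_2\ge\rho$. The right side of \eqref{eq:prod} is then at least
\[
\frac{1-\rho}{1-\gamma}+\frac\rho\gamma=2+\frac{(\rho-\gamma)(1-2\gamma)}{\gamma(1-\gamma)}\ge2,
\]
and \eqref{eq:prod} holds. So assume $u_2^2<\rho_2$. Then \eqref{eq:T0} gives
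\begin{equation}\label{eq:T}
T\ge\rho_2u_1^2+(\rho_1-u_1^2)u_2^2\ge\rho_1u_2^2 .
\end{equation}
We treat the two signs of $S_2$ separately, using the elementary inequality
\begin{equation}\label{eq:young}
(\alpha+\beta)^2\le\frac{\alpha^2}{1-\lambda}+\frac{\beta^2}\lambda,\qquad0<\lambda<1 .
\end{equation}

Suppose that $S_2<0$. Then $1-S_1S_2\le1-S_2\le(a_2+u_2)^2$. Taking $\lambda=\gamma/\rho_1$ in \eqref{eq:young},
\[
1-S_1S_2\le\frac{\rho_1-\rho}{\rho_1-\gamma}+\frac{\rho_1u_2^2}\gamma\le\frac{1-\rho}{1-\gamma}+\frac T\gamma,
\]
where the last step uses $\gamma<\rho\le\rho_1\le1$ and \eqref{eq:T}.

Suppose finally that $S_2\ge0$. Put $\bar S_i=\min\{S_i,\rho_i\}=1-(a_i+u_i)^2\ge0$. Then
\[
1-S_1S_2\le1-\bar S_1\bar S_2=(1-\rho)+\rho_2(2a_1u_1+u_1^2)+\bar S_1(2a_2u_2+u_2^2).
\]
Since $\bar S_1\le\rho_1-u_1^2$, inequality \eqref{eq:T} gives $\rho_2u_1^2+\bar S_1u_2^2\le T$. Also $\rho_2a_1^2+\bar S_1a_2^2\le a_1^2+\rho_1a_2^2=1-\rho$. By the Cauchy--Schwarz inequality,
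\[
\rho_2a_1u_1+\bar S_1a_2u_2\le\sqrt{(1-\rho)T}.
\]
Hence $1-S_1S_2\le(\sqrt{1-\rho}+\sqrt T)^2$, and \eqref{eq:young} with $\lambda=\gamma$ completes the proof.
\end{IEEEproof}

\end{document}
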